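# Matching the Optimal Module Design with a Constant Factor More Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assessment session selects $m$ of $M$ modules with correlated Gaussian scores so as to minimize the expected lowest score. Existing oracles accept an approximation loss in exchange for tractability. We ask how many additional modules remove this loss. The classical analysis needs about $m\ln(1/\varepsilon)$ modules for accuracy $\varepsilon$, and for general score distributions no constant multiple of $m$ suffices. We prove that for Gaussian scores, and for all log-concave scores, every session of $10m$ modules that cannot be improved by a single exchange is at least as good as the best session of $m$ modules. There is no condition on the means, the covariance matrix or the pool size. The proof rests on a dimension-free inequality between the fluctuation of the lowest score and its distance from the second lowest. We obtain a linearly convergent oracle and a polynomial-time bandit algorithm whose benchmark carries no approximation factor. The factor 10 cannot be replaced by any constant below $\sqrt2$.

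**Key words:** module design, resource augmentation, local search, log-concave distributions

## 1. Background

Airlines assess pilots in Full Flight Simulators, where a session covers only a small part of the available training modules. A session is useful when it exposes a weakness. The study *Module Design for Pilots Training with Full Flight Simulator* (Anonymous n.d.), called the FFS study below, therefore models the scores as jointly Gaussian and minimizes the expected lowest score over sessions of $m$ modules. It proves that the associated utility is submodular and uses the greedy algorithm as a $(1-1/e)$-approximation oracle in a learning procedure.

An airline could instead pay for tractability with simulator time. This suggests a question: **how long must an easily computed session be to perform as well as the best session of $m$ modules?**

Submodularity gives no bound in terms of $m$, as a small example shows. In Table 1, four scenarios are equally likely and $\zeta$ is an independent fair coin with values 0 and 1.

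**Table 1.** A longer session that no single exchange improves

| Scenario | $A_1$ | $A_2$ | $A_3$ | $B$ | $C$ |
|---|---|---|---|---|---|
| 1 | 0 | 1 | 1 | $\zeta$ | $1-\zeta$ |
| 2 | 1 | 0 | 1 | $\zeta$ | $1-\zeta$ |
| 3 | 1 | 1 | 0 | $\zeta$ | $1-\zeta$ |
| 4 | 1 | 1 | 1 | $\zeta$ | $1-\zeta$ |

The pair $\{B,C\}$ has expected minimum 0. The session $\{A_1,A_2,A_3\}$ has expected minimum $1/4$, and exchanging any of its modules for $B$ or $C$ leaves this value unchanged. With $N+1$ scenarios, the same construction traps a session of any length $N$.

We show that Gaussian scores rule out such traps once $N\ge10m$. The reason is that a module can contribute to a session only by opening a gap between the lowest and the second-lowest score. Under a log-concave law, such gaps force the lowest score to fluctuate around that of any much shorter session. The long session must therefore beat the short one by a definite amount on some pilots. At a local optimum, this surplus pays for everything it misses on the others.

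Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the main result and the oracle, and Section 5 applies them to unknown means. Section 6 gives a lower bound and Section 7 concludes. Proofs are in the Online Appendix.

## 2. Related works

Three lines of work are relevant.

**Selection with an enlarged budget.** The analysis of Nemhauser et al. (1978) gives relative error $\varepsilon$ after $m\ln(1/\varepsilon)$ greedy steps. To our knowledge, this was the best general trade-off available for correlated Gaussian scores with arbitrary means. For arbitrary 0/1 scores, matching the optimum with $Cm$ modules would approximate set cover within a factor $C$. Under standard assumptions this is intractable for every constant $C$ (Feige 1998). For *independent* scores, Goel et al. (2010) study the expected minimum under an enlarged budget, and Chen et al. (2016) and Mehta et al. (2020) give approximation schemes for the expected maximum. Our result allows any covariance matrix and has no error term.

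**Local search with extra elements.** Korupolu et al. (2000) analyze local search with extra facilities for $k$-median. For $k$-means with $\beta k$ centers, Makarychev et al. (2015) obtain ratios that tend to 1 as $\beta\to\infty$. Bandyapadhyay and Varadarajan (2015) obtain a bicriteria approximation scheme in fixed dimension. Closest in form to our theorem are results in sparse convex optimization, where replacement steps remove the factor $\ln(1/\varepsilon)$ from the sparsity at the cost of a restricted condition number (Shalev-Shwartz et al. 2010, Axiotis and Sviridenko 2020). We borrow from this literature the comparison of the best insertion with the cheapest deletion. What is new is the inequality that makes the comparison work without a condition number.

**Anti-concentration of extremes.** Chernozhukov et al. (2015) bound the probability that a Gaussian maximum falls in a short interval, and Belloni et al. (2024) treat the difference of two maxima. We need a different kind of statement, which involves no variances and survives conditioning on a polyhedron. We prove it with the localization lemma of Lovász and Simonovits (1993) and the quantile description of log-concave laws in Bobkov (1996).

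## 3. Problem formulation

Let $\mathcal X$ be a pool of $M$ modules with score vector $Y=(Y(x))_{x\in\mathcal X}$. We assume that $Y$ is *log-concave*: it has a log-concave density on some affine subspace. Every multivariate normal distribution qualifies, including singular ones. The class is closed under affine maps, independent sums, and conditioning on convex sets of positive probability (Prékopa 1973, Borell 1975).

For nonempty $S\subseteq\mathcal X$, write
$$Y_S=\min_{x\in S}Y(x),\qquad R(S)=\mathbb E[Y_S],\qquad R_m^*=\min_{|S|=m}R(S).$$
With $z^\pm=\max\{\pm z,0\}$, define the gain from an insertion and the loss from a deletion by
$$\mathrm{Gain}(x|S)=R(S)-R(S\cup\{x\})=\mathbb E\,(Y_S-Y(x))^+,$$
$$\mathrm{Loss}(x|S)=R(S\setminus\{x\})-R(S),\qquad x\in S,\ |S|\ge2.$$
Both are nonnegative, and the gain does not increase when $S$ grows.

A session is **exchange-optimal** if replacing one of its modules by one outside it never lowers $R$. In the upper bounds we assume $M>10m$, since otherwise the whole pool can be selected.

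## 4. Design of an Exchange Oracle

### 4.1. Gaps and Fluctuations

For a random vector $(X_1,\dots,X_n)$ with $n\ge2$, let
$$W=\min_iX_i,\qquad L_j=\mathbb E\Big(\min_{i\ne j}X_i-X_j\Big)^+.$$
The sum $\sum_jL_j$ is the expected gap between the two lowest coordinates, and $L_j$ is the part due to coordinate $j$.

**THEOREM 1.** *Every log-concave random vector satisfies*
$$\sum_{j}L_j-\max_jL_j\ \le\ 6\,\mathbb E W^++3\,\mathbb E W^-.$$

One term must be omitted on the left, as the constant vector $(0,1)$ shows. The two constants sum to 9, and no valid pair can sum to less than 4. To see this, take $X=(\frac12+U,\frac12-U)$ with $U$ uniform on $[-1,1]$. The left side is $\frac12$, while $\mathbb EW^+=\mathbb EW^-=\frac18$.

### 4.2. Performance Guarantee

We apply Theorem 1 on each region where a fixed module is the weakest in a comparison session. Each region omits one term.

**THEOREM 2.** *Let $Y$ be log-concave.*

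1. ***Comparison inequality:*** *Let $|O|=m<|S|$, and let $\mathcal L_m(S)$ be the sum of the $|S|-m$ smallest values of $\mathrm{Loss}(x|S)$, $x\in S$. Then*
$$R(S)-R(O)\ \le\ 3\sum_{x\in O}\mathrm{Gain}(x|S)-\tfrac13\,\mathcal L_m(S).\tag{1}$$

2. ***No approximation loss:*** *Every exchange-optimal session $S$ with $|S|\ge10m$ satisfies $R(S)\le R_m^*$.*

Inequality (1) also gives a certificate for sessions of any length above $m$. If $\mathcal L_m(S)$ is at least nine times the sum of the $m$ largest gains, then $R(S)\le R_m^*$. Each gain may be replaced by its upper bound $\min_{s\in S}\mathbb E(Y(s)-Y(x))^+$. Up to sign convention, this is the closed-form contribution measure used heuristically in the FFS study.

The theorem has two immediate uses outside module design.

- **Batch expected improvement.** For the objective $\mathbb E(\tau-Y_S)^+$, every exchange-optimal batch of $10m+1$ points is at least as good as the best batch of $m$. To see this, add a module with constant score $\tau$ to both sets in (1). Its gain is zero, and its loss can be discarded.
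- **Quantization.** For a log-concave vector $Z$ in any dimension, the scores $\|c\|^2-2\langle c,Z\rangle$ are jointly log-concave. Hence any exchange-optimal set of $10k$ centers from a finite pool has mean squared distortion no greater than that of the best $k$ centers from the pool.

### 4.3. The Exchange Algorithm

The oracle alternates a greedy insertion with a greedy deletion. It uses estimates $\hat R$ of $R$, which may come from sample average approximation (SAA).

**Algorithm 1** Exchange Oracle

```
Input: module set X, benchmark size m, number of rounds K.
Initialize S as any set of 10m modules containing one of smallest mean.
for k = 1 to K do
    Choose a outside S minimizing R̂(S ∪ {a})
    Choose b in S ∪ {a} minimizing R̂((S ∪ {a}) \ {b}), preferring b = a in ties
    Update S = (S ∪ {a}) \ {b}
end for
return S
```

**THEOREM 3.** *Let $Y$ be log-concave, and let $S_k$ be the session after $k$ rounds.*

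1. ***Linear convergence:*** *If every estimate has error at most $\eta$, then*
$$R(S_K)-R_m^*\le e^{-K/(3m)}\big(R(S_0)-R_m^*\big)^++12m\eta.$$
*If $\eta=0$, the session stops changing after finitely many rounds, and it then satisfies $R(S)\le R_m^*$.*

2. ***Polynomial time:*** *Let $Y$ be Gaussian with variances at most $\sigma^2$, and let $\varepsilon,\delta\in(0,1)$. With SAA estimates, the oracle runs in time polynomial in $M$, $1/\varepsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$, it returns $10m$ modules with $R(S)\le R_m^*+\varepsilon\sigma$.*

The accuracy thus affects only the computation, while the session length stays fixed.

## 5. A Combinatorial MAB Algorithm without an Approximation Factor

Suppose that pilots arrive with independent score vectors from $\mathcal N(\theta,\Lambda)$. The matrix $\Lambda$ is known, its diagonal entries are at most $\sigma^2$, and $\theta$ is unknown. The scores of all selected modules are observed.

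Fix a horizon $T\ge2$ and put $\ell=\ln(4MT/\delta)$. The first $N_0=\lceil M/(10m)\rceil$ sessions cover the pool. In each later round $t$, let $n_t(x)$ be the number of earlier observations of $x$ and $\hat\mu_t(x)$ their average. Set
$$\tilde\mu_t(x)=\hat\mu_t(x)-\sigma\sqrt{2\ell/n_t(x)}.$$
Select $S_t$ by running Algorithm 1 on $\mathcal N(\tilde\mu_t,\Lambda)$ with accuracy $\varepsilon=T^{-1/2}$ and failure probability $\delta/(2T)$.

**COROLLARY 1.** *This policy runs in polynomial time and uses $10m$ modules per session. With probability at least $1-\delta$,*
$$\sum_{t=N_0+1}^T\big(R(S_t)-R_m^*\big)^+\le4\sigma\sqrt{2MT\ell}+\sigma\sqrt T.$$

The learning argument is the standard optimistic one, and rates free of the batch size appear in Merlis and Mannor (2019). The contribution here is the benchmark: an efficient policy with longer sessions competes with $R_m^*$ itself.

## 6. A Lower Bound on the Session Length

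Some constant factor is necessary, even for grouped correlations like those in the experiments of the FFS study.

**THEOREM 4.** *Let $m$ be even and $N<\sqrt2\,m$. There is $\varepsilon>0$ such that, for every large $M$ divisible by $m/2$, some family of Gaussian pools with equal means, equal variances and nonnegative correlations has the following properties.*

1. ***Local search:*** *Each pool has an exchange-optimal session of $N$ modules with $R(S)\ge R_m^*+\varepsilon$.*

2. ***Arbitrary algorithms:*** *Suppose that on every pool in the family an algorithm returns, with probability at least $1/2$, a session of $N$ modules with $R(S)<R_m^*+\varepsilon$. Then it reads $\Omega(M^2/m^2)$ covariance entries in the worst case.*

For comparison, Algorithm 1 reads $O((m+K)M)$ entries, which is linear in $M$ for fixed $m$ and accuracy.

## 7. Conclusion

For log-concave scores, a constant factor in session length removes the entire approximation loss of local search. The best factor for Gaussian scores lies between $\sqrt2$ and 10, and we have not determined it. At the present constant the result is mainly structural, since the classical error bound for $10m$ greedy steps is already small, although it is never zero. Our proof uses the deletion step, and we leave open whether $O(m)$ greedy insertions alone always reach $R_m^*$.

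## References

Anonymous (n.d.) Module design for pilots training with full flight simulator. Manuscript submitted to *Operations Research*.

Axiotis K, Sviridenko M (2020) Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.

Bandyapadhyay S, Varadarajan K (2015) On variants of k-means clustering. arXiv:1512.02985.

Belloni A, Fang EX, Shen S (2024) Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

Bobkov S (1996) Extremal properties of half-spaces for log-concave distributions. *Annals of Probability* 24(1):35–48.

Borell C (1975) Convex set functions in d-space. *Periodica Mathematica Hungarica* 6:111–136.

Chen W, Hu W, Li F, Li J, Liu Y, Lu P (2016) Combinatorial multi-armed bandit with general reward functions. arXiv:1610.06603.

Chernozhukov V, Chetverikov D, Kato K (2015) Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162:47–70.

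Feige U (1998) A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4):634–652.

Goel A, Guha S, Munagala K (2010) How to probe for an extreme value. *ACM Transactions on Algorithms* 7(1).

Korupolu MR, Plaxton CG, Rajaraman R (2000) Analysis of a local search heuristic for facility location problems. *Journal of Algorithms* 37(1):146–188.

Lovász L, Simonovits M (1993) Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* 4(4):359–412.

Makarychev K, Makarychev Y, Sviridenko M, Ward J (2015) A bi-criteria approximation algorithm for k means. arXiv:1507.04227.

Mehta A, Nadav U, Psomas A, Rubinstein A (2020) Hitting the high notes: Subset selection for maximizing expected order statistics. arXiv:2012.07935.

Merlis N, Mannor S (2019) Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. arXiv:1905.03125.

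Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions–I. *Mathematical Programming* 14(1):265–294.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34:335–343.

Shalev-Shwartz S, Srebro N, Zhang T (2010) Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* 20(6):2807–2832.

# Online Appendix

We write $\mathbb E[Z;A]$ for $\mathbb E[Z\,\mathbb I\{A\}]$.

## EC.1. Proof of Theorem 1

The main step bounds the mean of an affine function by its values on the set where a concave function is nonnegative. We prove this first for a half-line, then for an interval, and then in any dimension. For $0<r\le1$, put
$$\Psi_r(z)=(6+r)z^++2z^-.$$

**LEMMA EC.1.** *Let $\xi$ have a log-concave density on a bounded interval, and suppose that $\mathbb E\xi^+=r\,\mathbb E\xi^->0$ with $0<r\le1$. Then every affine function $\varphi$ satisfies*
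$$r\,\mathbb E\varphi(\xi)\le\mathbb E[\Psi_r(\varphi(\xi));\,\xi\ge0].$$

*Proof.* It suffices to find a function $g$ of $\xi$ that vanishes on $\{\xi<0\}$, takes values in $[-2,6+r]$, and satisfies
$$\mathbb Eg=r,\qquad \mathbb E[g\xi]=r\,\mathbb E\xi=(r-1)\,\mathbb E\xi^+.\tag{EC.1}$$
Indeed, then $r\,\mathbb E\varphi=\mathbb E[g\varphi]$, and $g\varphi\le\Psi_r(\varphi)$.

**(a) Quantile coordinates.** Let $\rho$, $F$ and $Q$ be the density, distribution function and quantile function of $\xi$. Put $q=F(0)$, $p=1-q$ and $b=q/p$. Since $\mathbb E\xi\le0$ and $\ln F$ is concave, Jensen's inequality gives Grünbaum's bound $\ln q\ge\mathbb E\ln F(\xi)=-1$. Hence $1/b\le e-1$.

Rescale $\xi$ so that $\rho(0)=1$, and define
$$I(y)=\rho(Q(q+py)),\qquad -b<y<1.$$
This function is positive and $I(0)=1$. It is concave, because its right derivative $p\,(\ln\rho)'(Q(q+py))$ is nonincreasing. Thus $J=1/I$ is convex.

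Since $Q(q+py)=p\int_0^yJ$, we have
$$\mathbb E\xi^+=p^2\int_0^1(1-y)J(y)\,dy,\qquad \mathbb E\xi^-=p^2\int_0^b(b-y)J(-y)\,dy.$$
Define $w$ by $\mathbb E\xi^+=p^2(1+w)/2$.

For $0\le y<1$, concavity and positivity give
$$1-y\le I(y)\le1+y/b\le1+(e-1)y.$$
Because $\int_0^1\frac{1-y}{1+(e-1)y}\,dy=(e-1)^{-2}>\frac13$, it follows that $-\frac13\le w\le1$.

**(b) A bound on $r/p$.** Take a supporting line $I(y)\le1-\kappa y$. Positivity of $I$ gives $\kappa\le1$. Also $J(y)\ge1+\kappa y$, which gives $w\ge\kappa/3$. Hence
$$\kappa/3\le\bar w:=\min\{w,\tfrac13\}.$$
The weight $b-y$ on $[0,b]$ has mass $b^2/2$ and mean $b/3$. By Jensen's inequality,
$$\mathbb E\xi^-\ge\frac{p^2b^2}{2I(-b/3)}\ge\frac{p^2b^2}{2(1+\bar wb)}.$$
Put $u=rb$, so that $r/p=r+u$. The last display and $\mathbb E\xi^+=r\,\mathbb E\xi^-$ give $u^2\le(1+w)(r+\bar wu)$. By the arithmetic–geometric mean inequality, $2u\le1+w+r+\bar wu$. Therefore
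$$u\le\bar u:=\frac{1+w+r}{2-\bar w}\le\frac95.$$

**(c) A bound on partial means.** For $0\le x\le1$, let
$$H(x)=\frac1{\mathbb E\xi^+}\int_q^{q+px}Q(v)\,dv.$$
This increasing function is the share of $\mathbb E\xi^+$ contributed by the lowest fraction $x$ of the event $\{\xi\ge0\}$. Convexity gives $J(xy)\le1-x+xJ(y)$, so
$$H(x)=\frac{2x^2}{1+w}\int_0^1(1-y)J(xy)\,dy\le\frac{x^2+wx^3}{1+w}.\tag{EC.2}$$

Let $\bar x=(2+r+\bar u)/(8+r)$, which lies in $(0,1)$. We claim that for all $r\in[0,1]$ and $w\in[-\frac13,1]$,
$$(8+r)(\bar x^2+w\bar x^3)\le(1+r)(1+w).\tag{EC.3}$$
The right side is affine in each variable separately.

For fixed $w$, the function $x^2+wx^3$ is convex on $[0,1]$. The left side is its perspective evaluated along an affine function of $r$, so it is convex in $r$.

For fixed $r$, the function $w\mapsto\bar x$ is increasing and convex on each of $[-\frac13,\frac13]$ and $[\frac13,1]$. On each of these intervals,
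$$\frac{d^2}{dw^2}(\bar x^2+w\bar x^3)=(2\bar x+3w\bar x^2)\bar x''+(2+6w\bar x)(\bar x')^2+6\bar x^2\bar x'\ge0.$$
It is therefore enough to check the following six points.

| $r$ | $w$ | $\bar x$ | Left side, rounded up | Right side |
|---|---|---|---|---|
| 0 | $-1/3$ | $2/7$ | 0.591 | $2/3$ |
| 0 | $1/3$ | $7/20$ | 1.095 | $4/3$ |
| 0 | $1$ | $2/5$ | 1.792 | $2$ |
| 1 | $-1/3$ | $26/63$ | 1.323 | $4/3$ |
| 1 | $1/3$ | $22/45$ | 2.502 | $8/3$ |
| 1 | $1$ | $8/15$ | 3.926 | $4$ |

This proves (EC.3).

**(d) Construction of $g$.** Set $x=(2+r+u)/(8+r)\le\bar x$. Let $g_1$ equal $6+r$ on the lowest fraction $x$ of $\{\xi\ge0\}$, equal $-2$ on the rest of that event, and vanish elsewhere. Then
$$\mathbb Eg_1=p\big((8+r)x-2\big)=p(r+u)=r.$$
By $H(x)\le H(\bar x)$, (EC.2) and (EC.3),
$$\mathbb E[g_1\xi]=\big((8+r)H(x)-2\big)\mathbb E\xi^+\le(r-1)\,\mathbb E\xi^+.$$
The function $g_0=(r+u)\,\mathbb I\{\xi\ge0\}$ also has mean $r$ and values in $[-2,6+r]$. It satisfies $\mathbb E[g_0\xi]\ge0\ge(r-1)\mathbb E\xi^+$. Hence a convex combination of $g_0$ and $g_1$ satisfies (EC.1). ■

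**LEMMA EC.2.** *Let $\xi$ have a log-concave density on $[0,1]$ that is positive on $(0,1)$. Let $G$ be continuous and concave, and suppose that $\mathbb EG(\xi)^+>r\,\mathbb EG(\xi)^-$ with $0<r\le1$. Then every affine function $\varphi$ satisfies*
$$r\,\mathbb E\varphi(\xi)\le\mathbb E[\Psi_r(\varphi(\xi));\,G(\xi)\ge0].$$

*Proof.* The set $\{G\ge0\}$ is an interval $[\alpha,\beta]$ with $\alpha<\beta$, and $G>0$ in its interior. The continuous function
$$c\mapsto\mathbb E[G^+-rG^-;\,\xi\le c]$$
is nonpositive at $\alpha$ and positive at $\beta$. Split $[0,1]$ at one of its zeros $c\in[\alpha,\beta)$. If $c=\alpha$, then $\alpha=0$ and the first piece is discarded.

The conclusion is linear in the law of $\xi$, so it suffices to prove it conditionally on each piece. On each piece we have $\mathbb EG^+\ge r\,\mathbb EG^-$, and $\{G\ge0\}$ is an interval of positive length containing an endpoint of the piece. If it is the whole piece, the conclusion follows from $rz\le\Psi_r(z)$.

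Otherwise, translate and reflect so that $\{G\ge0\}=\{\xi\ge0\}$ on the piece. Then $G(0)=0$, and concavity gives $G(\xi)\le k\xi$ for some $k>0$. Hence
$$k\,\mathbb E\xi^+\ge\mathbb EG^+\ge r\,\mathbb EG^-\ge rk\,\mathbb E\xi^-.$$
By continuity there is $s\ge0$ with $\mathbb E(\xi-s)^+=r\,\mathbb E(\xi-s)^->0$. Apply Lemma EC.1 to $\xi-s$. The conclusion follows because $\Psi_r\ge0$ and $\{\xi\ge s\}\subseteq\{G\ge0\}$. ■

We use the localization lemma in the following form.

**LEMMA EC.3 (Lovász and Simonovits 1993).** *Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals. Then there are $z_0,z_1\in\mathbb R^n$ and an affine function $h:[0,1]\to[0,\infty)$ such that*
$$\int_0^1h(t)^{n-1}f_i\big((1-t)z_0+tz_1\big)\,dt>0,\qquad i=1,2.$$

**LEMMA EC.4.** *Let $X$ have a positive, continuous, log-concave density $\pi$ on $\mathbb R^n$. Let $G$ be a minimum of finitely many affine functions, and suppose that $\mathbb EG(X)^+=r\,\mathbb EG(X)^->0$ with $0<r\le1$. Then every affine function $\varphi$ satisfies*
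$$r\,\mathbb E\varphi(X)\le\mathbb E[\Psi_r(\varphi(X));\,G(X)\ge0].$$

*Proof.* Suppose the inequality fails. By continuity it also fails with $r$ replaced by some $r'\in(0,r)$. Then both
$$f_1=(G^+-r'G^-)\,\pi,\qquad f_2=\big(r'\varphi-\Psi_{r'}(\varphi)\,\mathbb I\{G\ge0\}\big)\,\pi$$
have positive integrals. They are integrable because log-concave laws have finite first moments. The first is continuous. The second is lower semicontinuous because $\Psi_{r'}\ge0$ and $\{G\ge0\}$ is closed.

Apply Lemma EC.3, and give $t\in[0,1]$ the density proportional to $h(t)^{n-1}\pi((1-t)z_0+tz_1)$. This density is log-concave and positive on $(0,1)$. As functions of $t$, $G$ is concave and $\varphi$ is affine. The two positive integrals contradict Lemma EC.2 with parameter $r'$. ■

*Proof of Theorem 1.* Add to $X$ an independent $\mathcal N(0,s^2I_n)$ vector. All quantities in the theorem are expectations of Lipschitz functions, so they converge as $s\to0$. We may therefore assume that $X$ has a positive, continuous, log-concave density. Then ties have probability zero and every $L_j$ is positive.

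Let $G_j=\min_{i\ne j}X_i-X_j$, so that
$$\mathbb EG_j^+=L_j,\qquad G_j^-=X_j-W.$$
Let $j_0$ maximize $L_j$, and put $\Gamma=\sum_{j\ne j_0}L_j$. When some $i\ne j$ is the lowest coordinate, $X_j-W\ge G_i$. Thus
$$\mathbb EG_j^-\ge\sum_{i\ne j}L_i\ge\Gamma.$$
The positive ratios $r_j=L_j/\mathbb EG_j^-$ therefore satisfy $\sum_{j\ne j_0}r_j\le1$.

Fix $j\ne j_0$ and apply Lemma EC.4 with $G=G_j$ and $\varphi(X)=X_j$. Since $X_j=W$ on $\{G_j\ge0\}$,
$$\begin{aligned}
L_j&=r_j\,\mathbb EX_j-r_j\,\mathbb EW\\
&\le\mathbb E[(6+r_j)W^++2W^-;\,G_j\ge0]-r_j\,\mathbb EW^++r_j\,\mathbb EW^-\\
&\le\mathbb E[6W^++2W^-;\,G_j\ge0]+r_j\,\mathbb EW^-.
\end{aligned}$$
The events $\{G_j\ge0\}$ are disjoint up to null sets. Summing over $j\ne j_0$ gives $\Gamma\le6\,\mathbb EW^++3\,\mathbb EW^-$. ■

## EC.2. Proof of Theorem 2

**(a) Comparison inequality.** Order the modules of $O$. For $a\in O$, let $K_a$ be the event that $a$ is the first module attaining $Y_O$. These events partition the sample space, and each is a convex condition on $Y$.

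Conditionally on any $K_a$ of positive probability, the vector $(Y(x)-Y(a))_{x\in S}$ is log-concave, and its minimum is $W=Y_S-Y_O$. Theorem 1 gives a module $x_a\in S$ such that
$$\sum_{x\in S\setminus\{x_a\}}\mathbb E\big[(Y_{S\setminus\{x\}}-Y(x))^+;K_a\big]\le\mathbb E[6W^++3W^-;K_a].$$
Sum over $a$. At least $|S|-m$ modules differ from every $x_a$, and each of them contributes its full loss. Hence
$$\mathcal L_m(S)\le6\,\mathbb EW^++3\,\mathbb EW^-=9\,\mathbb EW^+-3\big(R(S)-R(O)\big).$$
Finally, $W^+=\max_{a\in O}(Y_S-Y(a))^+$, so $\mathbb EW^+\le\sum_{a\in O}\mathrm{Gain}(a|S)$. This proves (1).

**(b) No approximation loss.** Let $\gamma=\max_{x\in\mathcal X}\mathrm{Gain}(x|S)$ and $\lambda=\min_{x\in S}\mathrm{Loss}(x|S)$. If $|S|\ge10m$, then $\mathcal L_m(S)\ge9m\lambda$, and (1) gives
$$R(S)-R_m^*\le3m(\gamma-\lambda).\tag{EC.4}$$
Let $b\in S$ attain $\lambda$. Gains do not decrease when the session shrinks, so every $a\notin S$ satisfies
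$$R\big((S\setminus\{b\})\cup\{a\}\big)\le R(S)+\lambda-\mathrm{Gain}(a|S).\tag{EC.5}$$
If $\gamma>\lambda$, a module attaining $\gamma$ lies outside $S$, and (EC.5) gives an improving exchange. An exchange-optimal session therefore has $\gamma\le\lambda$, and (EC.4) completes the proof. ■

## EC.3. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Consider a round that starts from $S_k$, with $\gamma$ and $\lambda$ as above. The inserted module has true gain at least $\gamma-2\eta$. The deletion step can undo the insertion or delete a module attaining $\lambda$, and its choice is within $2\eta$ of the best one. By (EC.5),
$$R(S_{k+1})\le R(S_k)-(\gamma-\lambda)^++4\eta.\tag{EC.6}$$
Put $\Delta_k=(R(S_k)-R_m^*)^+$. Combining (EC.4) and (EC.6) gives
$$\Delta_{k+1}\le\Big(1-\frac1{3m}\Big)\Delta_k+4\eta,$$
and iteration proves the stated bound.

If $\eta=0$, every change of the session strictly lowers $R$, so there are finitely many changes. In a round without a change, (EC.6) gives $\gamma\le\lambda$. Then (EC.4) gives $R(S)\le R_m^*$.

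For part 2, let $\mu_{\min}$ be the smallest mean. We have $R(S_0)\le\mu_{\min}$, and the Gaussian maximal inequality gives $R_m^*\ge\mu_{\min}-\sigma\sqrt{2\ln m}$. It therefore suffices to take
$$K=\Big\lceil3m\ln\frac{2\sqrt{2\ln(2m)}}{\varepsilon}\Big\rceil,\qquad\eta=\frac{\varepsilon\sigma}{24m}.$$
Each $Y_S$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, an average of $n$ fresh samples has error above $\eta$ with probability at most $2e^{-n\eta^2/(2\sigma^2)}$. There are $K(M+1)$ evaluations, so it is enough to use
$$n=\big\lceil2(24m/\varepsilon)^2\ln\big(2K(M+1)/\delta\big)\big\rceil$$
samples for each. ■

*Proof of Corollary 1.* Each selection is made before the current pilot is observed, so the successive observations of a fixed module are independent draws from its marginal law. Put $c_t(x)=\sigma\sqrt{2\ell/n_t(x)}$. A union bound over modules and sample sizes shows that, with probability at least $1-\delta/2$,
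$$\tilde\mu_t\le\theta\le\tilde\mu_t+2c_t\qquad\text{for all }N_0<t\le T.$$
With probability at least $1-\delta/2$, all oracle calls succeed. Assume both events.

Let $\tilde R_t$ be the objective under the means $\tilde\mu_t$, and let $O$ attain $R_m^*$. Then
$$R(S_t)-2\max_{x\in S_t}c_t(x)\le\tilde R_t(S_t)\le\tilde R_t(O)+\frac{\sigma}{\sqrt T}\le R_m^*+\frac{\sigma}{\sqrt T}.$$
Charge round $t$ to a least-observed module of $S_t$. A module charged $k_x$ times has a different positive count at each charge. Hence
$$\sum_t\max_{x\in S_t}n_t(x)^{-1/2}\le\sum_x2\sqrt{k_x}\le2\sqrt{MT}.$$
Summing over the rounds proves the bound. ■

## EC.4. Proof of Theorem 4

Let $k=m/2$, and form $k$ groups of $n=M/k\ge N+3$ modules. In the *reference pool*,
$$Y(c,i)=Z_c+s\,\xi_{c,i},$$
where all $Z_c$ and $\xi_{c,i}$ are independent standard normal variables and $0<s<1$. A pool in the family is obtained by choosing one *hidden pair* $\{i,i'\}$ in each group and setting $\xi_{c,i'}=-\xi_{c,i}$. This changes only the covariance within each hidden pair, and all correlations remain nonnegative.

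Let $e_j$ be the expected maximum of $j$ independent standard normal variables. This sequence is strictly increasing and concave, with $e_2=1/\sqrt\pi$ and $e_3=3/(2\sqrt\pi)$. Hence $e_j\le j/(2\sqrt\pi)$ for all $j\ge1$.

The smallest $Z_c$ is almost surely unique, and its index is uniform and independent of the $\xi_{c,i}$. If $S$ meets every group, dominated convergence therefore gives, as $s\to0$,
$$R(S)=-e_k+\frac sk\sum_{c=1}^k\mathbb E\min_{i:(c,i)\in S}\xi_{c,i}+o(s).$$
We compare three kinds of session.

- The $m$ hidden modules have value $-e_k-s\sqrt{2/\pi}+o(s)$.
- A session of $N$ modules that meets every group and contains no complete hidden pair has value at least $-e_k-sN/(m\sqrt\pi)+o(s)$.
- A session of $N$ modules that misses a group has value at least $-e_{k-1}-O(s)$.

The value of a session without a complete hidden pair depends only on $s$ and on its counts in the groups. There are finitely many such count vectors, independently of $n$. Since $N/m<\sqrt2$, we can fix $s$ and $\varepsilon>0$, independently of $M$, so that every such session of $N$ modules has $R(S)\ge R_m^*+\varepsilon$.

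For part 1, take the best session of $N$ non-hidden modules. One exchange introduces at most one hidden module. The resulting session has the same law as one using an unused non-hidden module of the same group. Hence no exchange improves the session.

For part 2, choose the hidden pairs uniformly at random, and consider an algorithm that reads at most $d$ entries. Fix its random choices and run it on the reference pool, stopping it if it attempts more than $d$ reads. At most $d+\binom N2$ pairs are read or contained in its output, and each is hidden with probability at most $1/\binom n2$. If none is hidden, the algorithm behaves identically on the actual pool and fails. A success probability of at least $1/2$ therefore requires
$$d\ge\frac12\binom n2-\binom N2=\Omega(M^2/m^2).\qquad■$$
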